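# FOR STOCHASTIC GRADIENTS, HESSIAN DAMPING SURVIVES THE WORST CASE CONTINUOUS TIME LIMIT AS ADDITIONAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2018) derived Nesterov's method with stochastic gradients from an ordinary differential equation (ODE) with Hessian damping. The coefficient $1/\sqrt L$ of this term vanishes in the continuous time limit. We determine, up to an absolute constant, what the term leaves behind in the worst case over $L$-smooth convex functions.

Take the step size $h^2=c/L$, with $0<c\le1$, and let $h\to0$ on a bounded time interval. Assume smooth friction, bounded initial energy and distance, and finitely valued gradient errors with bounded bias and fourth moments $O(h^{-2})$. We show that, with high probability, the iterates stay close to an exact solution of the ODE *without* Hessian damping, for one nonrandom convex function in higher dimension. This solution is driven by the original errors and by an additional noise with $c$ times their variance. Consequently, for unbiased errors, expectation bounds which hold for the limiting stochastic equation on all smooth convex functions pass to short averages of the iterates, with the variance multiplied by $1+c$.

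The additional noise cannot be removed. For constant momentum we construct examples whose error exceeds the noise floor of the limiting equation by the factor $1+c/40$, and by any factor below $4/3$ at the standard step size $1/L$.

## 1 INTRODUCTION

Su et al. (2014) modelled Nesterov's method by the case $\gamma(t)=3/t$, $e=0$ of

$$\ddot x+\gamma(t)\dot x+\nabla f(x)=-e(t). \tag{A-ODE}$$

Here $f$ is convex and $L$-smooth, and $e$ is the error in the gradient. Anonymous (2018) showed that the method, errors included, is an Euler scheme with time step $h=1/\sqrt L$ for a first order form of

$$\ddot x+\frac3t\dot x+\nabla f(x)+e=-\frac1{\sqrt L}\Big(D^2f(x)\,\dot x+\frac1t(\nabla f(x)+e)+\dot e\Big). \tag{H-ODE}$$

The coefficient on the right is small when $L$ is large. This suggests that (A-ODE) predicts the worst case of the algorithm. However, $D^2f$ can be as large as $L$, so the usual consistency estimates give nothing at this time step. Guarantees are therefore proved twice, once in continuous and once in discrete time. We ask whether the first proof implies the second.

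The answer is that it does, after a correction to the noise. Write $c=Lh^2\le1$, so that $c=1$ is the standard step size. Under the assumptions of Definition 2.1, Theorem 2.2 provides a convex function $\Phi$ in higher dimension, with the same minimizer and minimum value as $f$. The solution of (A-ODE) for $\Phi$ follows the iterates with high probability. The function is chosen before the errors are drawn, and the estimates are uniform in $f$, $L$ and the dimension. The price is an additional noise, of relative variance $c$, in the new coordinates. Corollary 3.3 then transfers expectation bounds to the algorithm, however they were proved.

The additional noise comes from the term $\dot e/\sqrt L$ in (H-ODE), through which errors move the position as well as the velocity. Theorem 4.2 shows that its effect is real. For step size $h^2$, constant momentum $\alpha$ near $1$, and error variance $\sigma^2$, the limiting equation bounds the long run average of $f-f^*$ by

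$$\frac{h^2\sigma^2}{2(1-\alpha)}.$$

Nesterov's method can stay above $1+c/40$ times this value for arbitrarily many iterations. For $c=1$ the factor can be taken arbitrarily close to $4/3$. So the correction is of exact order $Lh^2$. We do not determine the best constant. We also do not control the dimension or the smoothness constant of $\Phi$, so only guarantees independent of both are transferred.

Hessian damping goes back to Alvarez et al. (2002). See Shi et al. (2022) for its role in acceleration, and Attouch et al. (2021) for perturbations. Stochastic Liapunov estimates are given by Krichene & Bartlett (2017), Laborde & Oberman (2020) and Moucer et al. (2022). Berthier et al. (2021) obtain an exact continuous time model by randomizing the algorithm. The approximation theorems of Li et al. (2019) keep $f$ fixed as the step size vanishes, and their constants depend on derivatives of $f$. Noise amplification for momentum methods is computed on quadratics, and bounded above on strongly convex functions, by Mohammadi et al. (2021) and Van Scoy & Lessard (2021).

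The closest results concern exact gradients and constant momentum. Pokutta & Stellato (2026) and Pasechnyuk-Vilensky & Takáč (2026) find the worst case linear rate of Nesterov's method, and the latter identify its limit with that of the ODE. Their mixtures of spirals, like the cycles of Goujaud et al. (2023), rest on convex interpolation (Taylor et al., 2017). The deterministic part of our example is of this kind.

Several other ideas are borrowed. Storing dissipated energy in hidden oscillators is classical (Ford et al., 1965). Absorbing a defect in fast oscillations is due to Nash (1954), and Tao (2017) embeds flows in potential wells which need not be convex. Maxima of affine functions with a new coordinate at each step are used by Nemirovskii & Yudin (1983) and Harvey et al. (2019).

## 2 AN ODE REPRESENTATION FOR THE STOCHASTIC METHOD

### 2.1 The scheme

Fix $T>0$, $\mu\ge0$, $A\ge1$ and a smooth function $\gamma:[0,T]\to[0,\infty)$. Let $h=T/N$ and $t_k=kh$. With the velocity $p_k=(x_k-x_{k-1})/h$ and the impulse $\xi_k=he_k$, Nesterov's method with step size $h^2$ reads

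$$\begin{cases} y_k=x_k+h\alpha_kp_k,\\ p_{k+1}=\alpha_kp_k-h\nabla f(y_k)-\xi_k,\\ x_{k+1}=x_k+hp_{k+1}.\end{cases} \tag{Sto-Nest}$$

Its energy is $E_k=f(x_k)-f^*+\frac12|p_k|^2$.

**Definition 2.1.** *A run of* (Sto-Nest) *is admissible if the following hold.*

1. *The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, has a minimizer $x^*$, and $c:=Lh^2\le1$.*
2. *The momentum $\alpha_k=1-h\gamma_k\in[0,1]$ is deterministic, and $|\gamma_k-\gamma(t_k)|\le Ah$.*
3. *The initial state is deterministic, and $E_0+|x_0-x^*|^2\le A$.*
4. *For a filtration of finite $\sigma$-algebras $\mathcal F_k$, the error $e_k$ is $\mathcal F_{k+1}$-measurable, and*
$$|\mathbb E[e_k\mid\mathcal F_k]|\le A,\qquad \mathbb E[|e_k|^4\mid\mathcal F_k]\le A/h^2. \tag{1}$$

The errors may depend on the whole past. Condition (1) permits a variance of order $1/h$, which is the scale at which noise has an effect of order one.

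### 2.2 Convex and strongly convex cases

The limit $h\to0$ includes the standard methods at their usual step size.

In the convex case the momentum is $(k-1)/(k+2)$. Consider the iterations from $k_0$ onward, conditionally on the past. Multiply $f$ by a constant so that $h=1/\sqrt L=1/(k_0+2)$. This gives (Sto-Nest) with $c=1$ and $\gamma(t)=3/(1+t)$.

In the strongly convex case normalize $\mu=1$. Then $h=1/\sqrt L$ and $\alpha_k=(1-h)/(1+h)$, so $c=1$ and $\gamma=2$.

Thus $h\to0$ means late iterations in the first case, and a large condition number in the second.

### 2.3 The representation

We drive (A-ODE) by impulses, with right continuous velocity:

$$\begin{cases}\ddot X+\gamma(t)\dot X+\nabla\Phi(X)=0,& t\ne t_k,\\ \dot X(t_k)-\dot X(t_k-)=-\xi_k-\zeta_k,& n<k<N.\end{cases} \tag{Imp-ODE}$$

**Theorem 2.2.** *For every $\epsilon>0$ there are an integer $n$ and $h_0>0$, depending only on $\epsilon,T,\mu,A,\gamma$, with the following property. For every admissible run with $h\le h_0$ there exist:*

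- *a nonrandom $\mu$-strongly convex function $\Phi$ on some $\mathbb R^D\supset\mathbb R^d$, smooth and with Lipschitz gradient, such that $\min\Phi=\Phi(x^*)=f^*$;*
- *additional impulses*
$$\zeta_k=\varsigma_k\sqrt{c|\xi_k|^2+h^2}\;u_k, \tag{2}$$
*where the $\varsigma_k$ are fair signs, independent of each other and of the run, and $u_k\perp\mathbb R^d$ is a unit vector determined by $\mathcal F_{k+1}$ and the earlier signs;*
- *a solution $X$ of* (Imp-ODE) *on $[t_n,T]$, with $\mathcal F_{n+1}$-measurable initial state.*

*With probability at least $1-\epsilon$, for all $t\in[t_n,T]$ and $k=\lfloor t/h\rfloor$,*

$$|X(t)-x_k|\le\epsilon,\qquad \frac1n\sum_{u=0}^{n-1}f(x_{k-u})\le\Phi(X(t))+\epsilon,\qquad E_k\le\Phi(X(t))-f^*+\tfrac12|\dot X(t)|^2+\epsilon. \tag{3}$$

*The state at time $t_n$ either equals $(x^*,0)$ or satisfies*

$$|X-x_0|\le\epsilon,\qquad \Phi(X)-f^*+\tfrac12|\dot X|^2\le E_0+\epsilon,\qquad \langle\dot X,X-x^*\rangle\le\langle p_0,x_0-x^*\rangle+\epsilon. \tag{4}$$

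The proof is in Appendices A and B. We place $n$ delayed copies of the run side by side, which dilutes the few steps where the gradient is very large. The energy dissipated by the algorithm is stored in fast oscillations of hidden coordinates. These oscillations create enough slack in the convexity inequalities for one function to serve all error histories outside a set of small probability.

**Remark 2.3.** If $|e_k|\le A$, then $\sum|\zeta_k|^2=O(h)$. For such errors the additional noise disappears in the limit.

## 3 LIAPUNOV ANALYSIS

### 3.1 Discrete time

Write $g_k=\nabla f(y_k)$ and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Since $L\le h^{-2}$, the standard inequalities for smooth convex functions give

$$\tfrac{h^2}2|\nabla f(x)-\nabla f(y)|^2\le D(x,y)\le\tfrac L2|x-y|^2. \tag{5}$$

**Lemma 3.1.** *Every admissible run satisfies*

$$E_{k+1}\le E_k-\tfrac{1-\alpha_k^2}2|p_k|^2-\langle\alpha_kp_k-chg_k,\xi_k\rangle+\tfrac{1+c}2|\xi_k|^2, \tag{6}$$

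$$E_{k+1}\le E_k-\tfrac{h^2}2|g_k-\nabla f(x_k)|^2-\tfrac{h^2}4|\nabla f(x_{k+1})|^2-\langle\alpha_kp_k-hg_k,\xi_k\rangle+\tfrac32|\xi_k|^2. \tag{7}$$

*Proof.* Put $v=hg_k+\xi_k$, so that $x_{k+1}=y_k-hv$. Then

$$f(y_k)+\tfrac12|p_{k+1}|^2=f(x_k)-D(x_k,y_k)+\tfrac12|\alpha_kp_k|^2-\langle\alpha_kp_k,\xi_k\rangle+\tfrac12|v|^2 .$$

The upper bound in (5) gives $f(x_{k+1})\le f(y_k)-h\langle g_k,v\rangle+\frac c2|v|^2$. Adding, and dropping $D(x_k,y_k)+\frac{1-c}2h^2|g_k|^2$, proves (6).

Let $g'=\nabla f(x_{k+1})$. The lower bound in (5) for $D(y_k,x_{k+1})$ gives

$$f(x_{k+1})\le f(y_k)-\tfrac{h^2}2(|g_k|^2+|g'|^2)-h\langle g',\xi_k\rangle .$$

Now (7) follows from $-h\langle g',\xi_k\rangle\le\frac{h^2}4|g'|^2+|\xi_k|^2$ and the lower bound for $D(x_k,y_k)$. □

The term $\frac c2|\xi_k|^2$ in (6) is caused by the error in the position update. It is the source of (2).

### 3.2 From continuous to discrete time

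Let $W$ be a scalar Brownian motion and $\Sigma$ a progressively measurable, square integrable vector process. Consider

$$dX=P\,dt,\qquad dP=-(\gamma P+\nabla\Phi(X))\,dt-\Sigma\,dW. \tag{A-SDE}$$

**Definition 3.2.** *Let $\nu_1,\nu_2$ be finite measures on $[0,T]$, and let $a,b,\lambda,\omega\ge0$ be continuous. Put*

$$V_\Phi(s,x,p)=a(s)\Big(\Phi(x)-\Phi^*+\tfrac12|p+\lambda(s)(x-x^*)|^2\Big)+b(s)|x-x^*|^2,$$

$$\mathcal L_\Phi(s,X)=\int_{[s,T]}(\Phi(X)-\Phi^*)\,d\nu_1+\int_{[s,T]}|X-x^*|^2\,d\nu_2 .$$

*These data form a guarantee for* (A-SDE) *if*

$$\mathbb E\,\mathcal L_\Phi(s,X)\le V_\Phi(s,X_s,P_s)+\mathbb E\int_s^T\omega|\Sigma|^2dt \tag{8}$$

*for all $s$ in a neighbourhood of $0$. This is required in every dimension, for every $\mu$-strongly convex $\Phi$ with Lipschitz gradient and minimizer $x^*$, every initial state and every $\Sigma$.*

Let $\bar x(t)$ be the mean of $x_{k-n+1},\dots,x_k$, where $k=\lfloor t/h\rfloor$.

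**Corollary 3.3.** *Given a guarantee for* (A-SDE) *and $\epsilon>0$, there are $n$ and $h_0$ such that every admissible run with $h\le h_0$ and $\mathbb E[e_k\mid\mathcal F_k]=0$ satisfies*

$$\mathbb E\,\mathcal L_f(t_n,\bar x)\le V_f(0,x_0,p_0)+(1+c)\sum_{k<N}\omega(t_k)\,\mathbb E|\xi_k|^2+\epsilon .$$

The proof is in Appendix C.

## 4 THE ADDITIONAL NOISE IS NECESSARY

In this section the friction $\gamma>0$ is constant.

### 4.1 Noise floor: continuous and discrete time

The following bound is standard.

**Proposition 4.1.** *Let $V=\Phi(X)-\Phi^*+\frac12|P+\gamma(X-x^*)|^2$. Solutions of* (A-SDE) *satisfy*

$$\gamma\,\mathbb E\int_s^T(\Phi(X)-\Phi^*)\,dt\le\mathbb EV(s)+\tfrac12\mathbb E\int_s^T|\Sigma|^2dt .$$

*The same holds for* (Imp-ODE) *with conditionally centred impulses, with $\sum|\xi_k+\zeta_k|^2$ in place of the last integral.*

*Proof.* The drift of $V$ is $-\gamma\langle\nabla\Phi(X),X-x^*\rangle\le-\gamma(\Phi(X)-\Phi^*)$. The noise contributes a martingale and half of its quadratic variation. □

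So noise of unit intensity gives a long run average error of at most $1/(2\gamma)$.

**Theorem 4.2.** *Fix $\gamma>0$, $\mu\ge0$ and $c\in(0,1]$. Let $\Theta=1+c/40$; if $c=1$, any $\Theta<4/3$ is also allowed. Use a constant momentum $\alpha=1-\gamma h+O(h^2)$.*

*For all sufficiently small $h$ and every $N$, there are a $\mu$-strongly convex, $(c/h^2)$-smooth function in finite dimension, an initial state with $E_0+|x_0-x^*|^2\le2/\gamma$, and independent symmetric two-valued errors with $|\xi_k|^2=h$, such that every realization of* (Sto-Nest) *satisfies*

$$f(x_k)-f^*\ge\frac{\Theta}{2\gamma},\qquad 0\le k\le N .$$

*For each fixed $n$ and sufficiently small $h$, the same bound holds at the mean of any $n$ consecutive iterates.*

This includes Nesterov's strongly convex method with its usual parameters.

**Corollary 4.3.** *Theorem 2.2 and Corollary 3.3 become false if the relative variance $c$ of the additional noise is replaced by a number below $c/40$. For $c=1$, they become false for every number below $1/3$.*

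*Proof.* Apply the modified statement, with relative variance $c'$, to the runs of Theorem 4.2. Use Proposition 4.1 and let $\epsilon,h\to0$. This gives $\Theta T/2\le C+(1+c')T/2$, with $C$ independent of $T$. Hence $c'\ge\Theta-1$. □

### 4.2 Construction

In the example, the function cancels each error over $m$ steps, removing a fraction $a_i$ at step $i$. Meanwhile the gradient pushes forward a fast deterministic oscillation. The next lemma gives a condition under which this push is compatible with convexity.

**Lemma 4.4.** *Let $a_0,\dots,a_{m-1}\ge0$ have sum $1$, and let $a_i=0$ for $i\ge m$. Set $Z_i=0$ for $i<0$, and*

$$Z_i=i+2-\sum_{0\le l<i}(i-l+1)a_l-\frac{a_i}c\quad(i\ge0),\qquad V_j=\sum_{i=0}^{m-1}a_i(Z_i-Z_{i-j}).$$

*Suppose that $Z_i>0$ for $i\ge0$, and that $G,\kappa>0$ satisfy*

$$V_j+\tfrac G2j(j-2)-\kappa j>0\qquad\text{for all integers }j\neq0 . \tag{9}$$

*Then there are functions and errors of the kind described in Theorem 4.2 for which*

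$$f(x_k)-f^*\ge\frac\kappa\gamma-o(1),\qquad E_0+|x_0-x^*|^2\le\frac{3\kappa}{2\gamma}+o(1)$$

*as $h\to0$, uniformly in $k\le N$ and $N$. The lower bound also holds for means of a fixed number of consecutive iterates.*

*Proof.* Substitute $x=h^{3/2}\tilde x$, $p=h^{1/2}\tilde p$, $\xi=h^{1/2}\tilde\xi$ and $f(x)=h\tilde f(\tilde x)$, and drop the tildes. The time step becomes $1$, with $L=c$ and $|\xi_k|=1$. Put $\varepsilon=1-\alpha$. The strong convexity constant becomes $\mu'=O(\varepsilon^2)$. Let $L'=c-\mu'$.

We seek $f=f_1+\frac{\mu'}2|\cdot|^2$ with minimizer $0$. In this proof $g_k$ denotes $\nabla f_1(y_k)$, so the scheme is

$$y_k=x_k+\alpha p_k,\qquad p_{k+1}=\alpha p_k-\mu'y_k-g_k-\xi_k,\qquad x_{k+1}=x_k+p_{k+1}. \tag{10}$$

Put $z_k=y_k-g_k/L'$. We take the orthogonal sum of two solutions of the linear equations (10), and then find $f_1$.

*The oscillation.* Let $\pi(t)\in L^2(\mathbb R)$ be translates of a Gaussian, with $\langle\pi(s),\pi(t)\rangle=e^{-(s-t)^2/2}$. Set

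$$x_k=\Lambda\pi(\lambda k),\qquad \Lambda^2\lambda^2=\kappa/\varepsilon,\qquad 3\Lambda^2\lambda^4=G,$$

and define $g_k$ by (10) with $\xi_k=0$. The $r$-th differences of $x_k$ are $O(\Lambda\lambda^r)=O(\varepsilon^{r/2-1})$. Hence $g_k$ and $z_k-x_{k+1}$ are bounded, and their differences over a fixed number of steps tend to $0$.

With $\chi(t)=(1-t^2)e^{-t^2/2}$, we have

$$\rho_j:=\langle p_k,p_{k+j}\rangle=\frac\kappa\varepsilon\int_0^1\!\!\int_0^1\chi(\lambda(j+u-v))\,du\,dv .$$

Since $g_k=p_k-p_{k+1}-\varepsilon p_k-\mu'y_k$, telescoping gives

$$D_j:=\langle g_k,z_k-z_{k-j}\rangle=\rho_1-\rho_{j-1}-\varepsilon\langle p_k,x_{k+1}-x_{k+1-j}\rangle+R_j .$$

Here $R_j$ is bounded uniformly in $j$, and tends to $0$ for fixed $j$. From $\chi(t)=1-\frac32t^2+O(t^4)$ we obtain

$$D_j\to\tfrac G2j(j-2)-\kappa j\qquad\text{for fixed }j. \tag{11}$$

Let $M_j=\min(|j|,1/\lambda)$. The term containing $\varepsilon$ is $O(M_j)$, and $1-\chi(t)\ge\min(t^2,1)$. Therefore

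$$D_j\ge C^{-1}M_j^2-CM_j-C. \tag{12}$$

Finally, $\pi(t)$ tends weakly to $0$ at infinity, so

$$\varphi:=\langle g_k,z_k\rangle=\lim_{j\to\infty}D_j=(1+o(1))\kappa/\varepsilon .$$

*The response to errors.* Define scalar sequences, equal to zero for $i<0$, by $X_0=P_0=1$ and

$$Y_i=X_i+\alpha P_i,\qquad A_i=\alpha^{i+1}a_i,\qquad P_{i+1}=\alpha P_i-\mu'Y_i-A_i,\qquad X_{i+1}=X_i+P_{i+1}.$$

Then $Z_i^\varepsilon:=Y_i-A_i/L'\to Z_i$ for fixed $i$. Since $\sum a_i=1$, we have $P_m=O(\mu')$. By (6), applied to a quadratic, $\mu'X_i^2+P_i^2$ is nonincreasing for $i\ge m$. If $\mu'=0$, then $X_i$ is constant for $i\ge m$. In both cases all the sequences are bounded uniformly in $i$ and $\varepsilon$.

Take new orthonormal vectors $w_l$, $l\ge-m$. Let $s_l=1$ for $l\le0$, and let $s_1,s_2,\dots$ be independent fair signs. Then

$$\xi_k=-s_{k+1}w_{k+1},\qquad x_k=\sum_ls_lX_{k-l}w_l,\qquad g_k=\sum_ls_lA_{k-l}w_l$$

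solve (10).

*Interpolation.* From now on $x_k,g_k,z_k$ refer to the sum of the two solutions, for $-1\le k\le N$. Let $z'$ belong to any other choice of signs $s'$. Then

$$\langle g_k,z_k-z'_{k-j}\rangle=D_j+\sum_{i=0}^{m-1}A_i\big(Z_i^\varepsilon-s_{k-i}s'_{k-i}Z^\varepsilon_{i-j}\big). \tag{13}$$

We claim that this is nonnegative for small $\varepsilon$. The sum is uniformly bounded, so (12) settles $|j|\ge J$, for a fixed large $J$. For $|j|<J$, all the numbers $Z^\varepsilon$ involved are nonnegative, so the worst case is $s=s'$. Then (13) vanishes for $j=0$, and for $j\ne0$ it tends to the left side of (9), by (11). This proves the claim. Similarly, $\langle g_k,z_k\rangle\ge\varphi$.

Define

$$F(z)=\max\Big\{0,\ \max_{k,s}\big(\varphi+\langle g_k,z-z_k\rangle\big)\Big\},\qquad f_1(y)=\min_z\Big\{F(z)+\tfrac{L'}2|y-z|^2\Big\},$$

on the span of the finitely many vectors in use. We have shown that $F(0)=0$, $F(z_k)=\varphi$ and $g_k\in\partial F(z_k)$. The Moreau envelope $f_1$ is convex and $L'$-smooth, has minimum $f_1(0)=0$, and satisfies $\nabla f_1(y_k)=g_k$. So the sequences are runs of the algorithm on $f$.

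For fixed $u$, the quantity $\langle g_k,x_{k-u}-y_k\rangle$ is bounded, by (11) and the boundedness of the responses. Also $f_1(y_k)\ge\varphi$. Convexity gives $f\ge\varphi-O(1)$ at $x_k$, and at means of a fixed number of consecutive iterates.

Finally, taking $z=z_{-1}$ in the definition of $f_1$ gives $f(x_0)\le\varphi+O(1)$. Moreover $|p_0|^2\le\kappa/\varepsilon+O(1)$ and $|x_0|^2=O(\varepsilon^{-2})$. Undoing the scaling, with $h/\varepsilon\to1/\gamma$, completes the proof. □

*Proof of Theorem 4.2.* We verify (9) with $\Theta<2\kappa\le4/3$.

For $c=1$, take $(a_0,a_1)=(\frac23,\frac13)$ and $G=\frac49$. Then $Z_i=\frac43$ for $i\ge0$. Hence $V_j=0$ for $j\le0$, $V_1=\frac89$, and $V_j=\frac43$ for $j\ge2$. At $\kappa=\frac23$, the left side of (9) equals $0$ for $j=1$, and $\frac29(j-2)(j-3)$ for $j\ge2$. For $j<0$ it is positive for every $\kappa>0$. So (9) holds whenever $0<\kappa<\frac23$.

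For general $c$, take $m=\lceil9/c\rceil$, $a_i=1/m$ and $G=1/(2m)$. Then $Z_i=(m+1)/2$ for $i\ge m$, and

$$Z_{m-1-l}=\frac{m+1}2-\frac{l(l-1)}{2m}-\frac{1-c}{cm},\qquad 0\le l<m .$$

In particular $1\le Z_i\le(m+1)/2$ for $i\ge0$. There are three ranges of $j$.

For $1\le j\le m$,

$$\frac{V_j}j+\frac{j-2}{4m}=\frac{m+1}{2m}-\frac{1-c}{cm^2}+(j-2)\Big(\frac1{4m}-\frac{j-1}{6m^2}\Big)\ge\frac12+\frac5{36m}.$$

For $j>m$, we have $V_j=V_m\ge m/3$. Since $m\ge9$,

$$\frac{V_j}j+\frac{j-2}{4m}\ge\frac1{\sqrt3}-\frac1{2m}\ge\frac12+\frac5{36m}.$$

For $j<0$, telescoping and the bounds on $Z_i$ give $V_j\ge-|j|/2$.

Thus (9) holds for $\frac12\le\kappa<\frac12+\frac5{36m}$. Since $m\le10/c$, we may choose $2\kappa>1+c/40$. □

## A CONTINUOUS FRAMEWORK: FROM SUBSOLUTIONS TO SOLUTIONS

Throughout the appendices, $x^*=0$ and $f^*=0$.

Let $\mathcal H$ be a Euclidean space. Consider a finite forest with levels $n,\dots,N-1$ and roots on level $n$. Branches may end early. A node on level $k$ carries a smooth curve $Y:[t_k,t_{k+1}]\to\mathcal H$ and a $C^1$ function $\psi\ge\frac\mu2|Y|^2$. A node other than a root also carries $\xi_k\in\mathcal H$ and $\eta_k>0$. Along each branch, $Y$ and $\psi$ are continuous, and $\dot Y$ jumps by $-\xi_k$ at $t_k$. On each interval put $G=-\ddot Y-\gamma\dot Y$.

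**Definition A.1.** *The forest is a $\delta$-subsolution if all $\eta_k^2\le\delta$ and the following two conditions hold.*

*First, let $(Z,v)$ be either $(0,0)$ or the value of $(Y,\psi)$ at any point of the forest. At every point of the forest,*

$$v\ge\psi+\langle G,Z-Y\rangle+\tfrac\mu2|Z-Y|^2-\delta. \tag{14}$$

*Second, along every branch and for $s\le t$,*

$$\psi(t)-\psi(s)\le\int_s^t\langle G,\dot Y\rangle+\tfrac12\sum_{s<t_k\le t}\eta_k^2+\delta. \tag{15}$$

**Proposition A.2.** *For every $\delta$-subsolution there is a smooth $\mu$-strongly convex function $\Phi$ on a Euclidean space containing $\mathcal H$, with Lipschitz gradient and $\min\Phi=\Phi(0)=0$. There are also an initial state for each root, and unit vectors $u_k\perp\mathcal H$ determined by the node and the earlier signs, with the following property.*

*Along every branch and for all signs $\varsigma_k$, the solution of* (Imp-ODE) *with $\zeta_k=\varsigma_k\eta_ku_k$ satisfies*

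$$|X-Y|\le\delta,\qquad |\Pi_{\mathcal H}\dot X-\dot Y|\le\delta,\qquad \Phi(X)\ge\psi ,$$

*where $\Pi_{\mathcal H}$ is the orthogonal projection. At time $t_n$, $\Phi(X)\le\psi+C\delta$ and $|\dot X-\dot Y|^2\le C\delta$, with $C$ depending only on $T$ and $\gamma$.*

*Proof.* Write

$$\mathcal DY=\ddot Y+\gamma\dot Y+\mu Y,\qquad \Gamma=G-\mu Y,\qquad \phi=\psi-\tfrac\mu2|Y|^2,\qquad r=\langle\Gamma,\dot Y\rangle-\dot\phi .$$

We first build trajectories on which $-\mathcal DX$ is piecewise constant. We then show that these forces are the gradients of one maximum of affine functions.

*Step 1: labels.* Replace every node other than a root, recursively with its descendants, by two copies, one for each sign. Give the two copies opposite unit vectors in a new orthogonal direction. Denote the vector of node $b$ by $v_b$, and let its additional impulse be $-\eta_kv_b$. On branches through $b$, the *label* $y=\langle X,v_b\rangle$ starts from $y(t_k)=0$, $\dot y(t_k)=\eta_k$.

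Let $\vartheta=h/M$, with $M$ a large integer. Put $s_k=t_k+\vartheta$, and call $[t_k,s_k]$, $k>n$, a *waiting interval*. On it let $\mathcal Dy=0$. For small $\vartheta$ we have $0<\dot y\le\eta_k$ there, and $\dot y(s_k)=\eta_k+O(\vartheta)$.

On each waiting interval, replace $\Gamma$ by its last value on the parent node, and replace $r$ by $0$. Recompute $Y$ and $\phi$ from $\mathcal DY=-\Gamma$ and $\dot\phi=\langle\Gamma,\dot Y\rangle-r$, with the same initial data and impulses. This changes $Y,\dot Y,\phi$ and $\int r$ by $O(\vartheta)$. Fix $\vartheta$ small. Then (14) gives

$$\phi(t)\ge\phi(t')+\langle\Gamma(t'),Y(t)-Y(t')\rangle-2\delta \tag{16}$$

for any two points of the forest, and also with $(0,0)$ in place of $(Y(t),\phi(t))$.

*Step 2: stored energy.* Along a branch put

$$R(t)=\int_{t_n}^tr+\tfrac12\sum_{s_k\le t}\dot y(s_k)^2 ,$$

where each term uses the label of level $k$. By (15) and $\eta_k^2\le\delta$, we have $R(t)-R(s)\ge-2\delta$ for $s\le t$.

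Let $K$ be a large absolute constant, and solve

$$dH=-\tfrac23\gamma H\,dt+dR,\qquad H(t_n)=(\tfrac32K+2)\,\delta\,e^{\int_0^T\gamma}.$$

In the variation of constants formula, the weight of $dR$ is nondecreasing and lies in $[0,1]$. So the contribution of $dR$ is at least $-2\delta$, and

$$a^2:=\tfrac23H\ge K\delta .$$

The function $a^2$ is piecewise $C^1$, with jumps of at most $\delta/3$. During a waiting interval it is the same for all children of a node.

*Step 3: trajectories.* Divide time into *cells* of length $\tau$, where $\tau$ divides $\vartheta$. Cells in a waiting interval are shared by all children of the node. So the cells form a forest which branches only at the times $s_k$. Write $j^-$ and $j^{--}$ for the two predecessors of a cell $j$. Below, $o(1)$ refers to $\tau\to0$, and $O(\delta)$ has an absolute constant, independent of $K$, once $\tau$ is small.

On cell $j$ let $\mathcal DX=-F_j$, with a constant force $F_j=\Gamma_j+C_j+B_j$ defined as follows.

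The vector $\Gamma_j$ is the value of $\Gamma$ at the start of the cell. With the same initial data and impulses as $Y$, the $\mathcal H$-components of $X,\dot X$ are $Y+o(1)$ and $\dot Y+o(1)$.

The vector $C_j$ is zero unless $j$ is the first cell after the waiting interval of a node $b$. In that case $C_j=\lambda_jv_b/\tau$, where $\lambda_j=\dot y(s_k)+o(1)$ is chosen to stop the label at the end of the cell. Afterwards $\mu y^2+\dot y^2$ is nonincreasing. Consequently, throughout the forest,

$$\langle X,v_b\rangle\le y(s_k+\tau)\le y(s_k)+\tau\eta_k. \tag{17}$$

To define $B_j$, give each cell $j$ a new orthonormal vector $w_j$, and let $a_j$ be the right limit of $a$ at the start of the cell. The coordinate $\langle X,w_j\rangle$ starts from rest at $0$. Apply the force $-a_j/\tau$ to it on cell $j$. On the next two cells, apply the constant forces which return it to rest at $0$. After rescaling time by $\tau$, these solve a $2\times2$ linear system with an invertible limit. They equal $(2+o(1))a_j/\tau$ and $(-1+o(1))a_j/\tau$. Thus

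$$\tau B_j=-a_jw_j+2a_{j^-}w_{j^-}-a_{j^{--}}w_{j^{--}}+o(1).$$

To initialize, run this procedure on two fictitious cells before each root, with amplitude $a(t_n)$. At the final time, extend $\gamma$ by a constant.

Let $q$ be the component of $X$ in the span of the $w_j$, and let $\sigma\in[0,1]$ be the rescaled time in cell $j$. Up to an error $o(1)$ in $C^1([0,1])$,

$$q/\tau=\tfrac{\sigma^2}2\,a_jw_j+(\tfrac12+\sigma-\sigma^2)\,a_{j^-}w_{j^-}+\tfrac{(1-\sigma)^2}2\,a_{j^{--}}w_{j^{--}}. \tag{18}$$

Products of neighbouring amplitudes equal $a^2+O(\delta)$. Hence

$$|\dot q|^2=a^2(2-6\sigma+6\sigma^2)+O(\delta),\qquad \langle B_j,X\rangle=a^2(\tfrac12+3\sigma-3\sigma^2)+O(\delta). \tag{19}$$

The errors in (19) are $o(1)$, except on a bounded number of cells near the jumps of $a$. It follows that

$$\tfrac12|\dot q|^2+\langle B_j,X\rangle=H+O(\delta),\qquad \int_{t_n}^t\gamma|\dot q|^2=\tfrac23\int_{t_n}^t\gamma H+o(1). \tag{20}$$

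*Step 4: affine functions.* To each actual cell $j$ assign an affine function $\ell_j$ with gradient $F_j$. On the first cell of a root, require

$$\ell_j(X)+\tfrac12|\dot q|^2=\phi+H-K\delta/4\quad\text{at }t_n.$$

On later cells, require $\ell_j(X)=\ell_{j^-}(X)$ at the common endpoint. This is unambiguous for shared cells. At $t_k$ all children have the same position. Within the waiting interval, $F_j-F_{j^-}$ involves only $q$, which they also share.

Let $\Lambda(t)=\ell_j(X(t))$ on cell $j$. We integrate $\dot\Lambda=\langle F_j,\dot X\rangle$ along a branch, one force at a time.

- The forces $\Gamma_j$ contribute the increment of $\phi$, plus $\int r+o(1)$.
- Each $C_j$ contributes $\frac12\dot y(s_k)^2+o(1)$, and an unfinished cell contributes $O(\delta)$.
- The forces $B_j$ contribute minus the increment of $\frac12|\dot q|^2$, minus $\int\gamma|\dot q|^2+o(1)$.

By (20) and the equation for $H$,

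$$\Lambda=\phi-K\delta/4+\langle B_j,X\rangle+O(\delta). \tag{21}$$

By (19), $\Lambda\ge\phi+K\delta/4-O(\delta)>0$ for large $K$. Also $\langle C_j,X\rangle\ge0$ on cell $j$. So (21) and (16) give $\ell_j(0)\le-K\delta/4+O(\delta)<0$.

*Step 5: the correct affine function is the largest.* Let $X(t)$ be a point of cell $j$, on any branch, and let $i\ne j$. Let $t'$ be the start of cell $i$, on a branch through $i$. Apply (21) at both points and use (16):

$$\Lambda(t)-\ell_i(X(t))\ge\langle B_j,X(t)\rangle-\langle B_i,X(t)\rangle-\langle C_i,X(t)-X(t')\rangle-O(\delta). \tag{22}$$

By (17), $\langle C_i,X(t)-X(t')\rangle\le2\delta$. The coefficients in (18) are nonnegative, and the only positive coefficient of $B_i$ is that of $w_{i^-}$. Therefore, unless $i^-\in\{j,j^-,j^{--}\}$, the right side of (22) is at least $a^2/2-O(\delta)>0$. Two cases remain.

Suppose that $i$ is not on the current branch. Then $i$ is the first unshared cell of a sibling $b'$, and $|t-s_k|\le2\tau$. At this time $\langle X(t),v_{b'}\rangle\le0$. On the other hand $\langle X(t'),v_{b'}\rangle$ is positive and independent of $\tau$. So the label term in (22) tends to $+\infty$ as $\tau\to0$, while the other terms stay bounded.

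Otherwise $i$ is the successor or the predecessor of $j$ on the current branch. Then $(\ell_j-\ell_i)(X)$ vanishes at the common endpoint. By (18), its derivative in $\sigma$ agrees, up to $O(\delta)$, with that of

$$a_j^2(1-\sigma)(1+5\sigma)\qquad\text{or}\qquad a_j^2\,\sigma(6-5\sigma),$$

respectively. Here the forces $\Gamma$ contribute $o(1)$ and the labels contribute $O(\delta)$. For large $K$, the difference is therefore positive away from the common endpoint, and has nonzero derivative there.

*Step 6: smoothing.* Let $\Phi_0=\max(0,\max_j\ell_j)$. Define $\Phi$ as $\frac\mu2|\cdot|^2$ plus the convolution of $\Phi_0$ with a smooth probability density supported in a ball of radius $\varrho$. It is smooth and $\mu$-strongly convex, with Lipschitz gradient. Since $\Phi_0$ vanishes near $0$, we have $\min\Phi=\Phi(0)=0$ for small $\varrho$.

As $\varrho\to0$, the solutions of (Imp-ODE) are precompact in $C^1$ on each cell. Every limit satisfies $\mathcal DX\in-\partial\Phi_0(X)$. Suppose that a limit has the constructed position and velocity at the start of cell $j$. By Step 5, it immediately enters the region where $\ell_j$ is the unique maximum. So it agrees with the constructed trajectory on that cell.

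By induction, the solutions converge to the constructed trajectories on all of the finitely many branches. The labels are $O(\vartheta)$ and $q=O(\tau)$. The stated bounds now follow from (19), (21) and the value of $H(t_n)$, after choosing $\vartheta$, then $\tau$, then $\varrho$ small. □

## B PROOF OF THEOREM 2.2

We write $O_P(1)$ for quantities bounded in probability, uniformly in $n$, small $h$ and the admissible run. We write $o_P(1)$ for quantities which, for each fixed $n$, tend to $0$ in probability as $h\to0$, uniformly over admissible runs. A quantity is *small* if it is bounded by $n^{-1/2}O_P(1)+o_P(1)$. All estimates are uniform in time.

### B.1 A priori bounds

By (5), $h|g_k|\le h|\nabla f(x_k)|+|p_k|\le2\sqrt{E_k}$. So (1) and (7) show that $(1+Ch)^{-k}(E_k+1)$ is a supermartingale. They also show that the sum of the dissipation terms in (7) has bounded expectation. Put $\beta_k=h|\nabla f(x_k)|+h|g_k|+|\xi_k|$. Then

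$$\max_k(E_k+|x_k|)+\sum_k\beta_k^2=O_P(1). \tag{23}$$

In particular, the root mean square of any $n$ consecutive $\beta_k$ is small.

Let $S_k=\sum_{j<k}\xi_j$. By (1), $\max|\xi_k|=o_P(1)$. By the Burkholder and Doob inequalities, the oscillation of $S$ over a time interval of length $\ell\ge h$ has fourth moment $O(\ell^2)$. Take $\ell=h^{1/4}$. A union bound shows that the largest such oscillation is $o_P(1)$. Also $\max|S_k|=O_P(1)$.

Finally, if $v_k$ is $\mathcal F_k$-measurable, then

$$h\sum_k|v_k|^2=o_P(1)\quad\Longrightarrow\quad\max_k\Big|\sum_{j<k}\langle v_j,\xi_j\rangle\Big|=o_P(1). \tag{24}$$

To see this, stop before the first sum exceeds a small level. Apply Doob's inequality to the centred part and Cauchy–Schwarz to the bias.

### B.2 The curve

On $[t_i,t_{i+1}]$, with $\sigma=(t-t_i)/h$, set

$$\hat x(t)=x_i-\tfrac h2(1-\sigma)^2p_i+\tfrac h2\sigma^2p_{i+1}.$$

This curve is $C^1$ and lies in the convex hull of $x_{i-1},x_i,x_{i+1}$. Its velocity interpolates the $p_i$, and its acceleration is $-\gamma_ip_i-g_i-\xi_i/h$.

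A delayed copy of $\hat x$ receives each error too late, so we correct it. Let $\hat S$ interpolate linearly between the values $\hat S(t_k)=S_k$. For $0\le u<n$ put

$$R_u(t)=S_{k+1}-\hat S(t-uh)\quad(t_k\le t<t_{k+1}),\qquad I_u(t)=\int_0^tR_u,\qquad \Delta_u=\rho_\ell*I_u-I_u .$$

Here the functions vanish at negative times, and $\rho_\ell$ is a rescaled smooth probability density supported in $[0,\ell]$. We have

$$|R_u|\le n\max|\xi_k|,\qquad |I_u-(u+\tfrac12)h\hat S|\le Cn^2h\max|\xi_k| .$$

The bounds on $S$, together with $h/\ell^2\to0$, give

$$h^{-1}|\Delta_u|+|\dot\Delta_u|+|(\rho_\ell*I_u)''|=o_P(1). \tag{25}$$

Let $\mathcal H=(\mathbb R^d)^n$, with $|Z|^2=\frac1n\sum_u|Z^u|^2$, and identify $\mathbb R^d$ with the diagonal. On $[t_n,T]$ define

$$Y^u(t)=\hat x(t-uh)+\Delta_u(t),\qquad \Psi(Z)=\frac1n\sum_uf(Z^u),\qquad \psi=\Psi(Y),\qquad \eta_k^2=c|\xi_k|^2+h^2 .$$

On $[t_k,t_{k+1}]$, the curve $Y$ is smooth and $\mathcal F_{k+1}$-measurable. Its velocity jumps by $-\xi_k$ at $t_k$. With $i=k-u$, its force is

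$$G^u=g_i+\gamma_ip_i-\gamma(t)\dot Y^u-(\rho_\ell*I_u)'' .$$

Hence

$$|\dot Y^u-p_i|+|G^u-g_i|\le C\beta_i+o_P(1). \tag{26}$$

### B.3 The convexity condition

For $j=i-1,i$, use $D(x_j,y_i)\le|\nabla f(x_j)-g_i|\,|x_j-y_i|$. For $j=i+1$, (5) gives $D(x_j,y_i)\le\beta_i^2/2$. Since $D$ is convex in its first argument,

$$D(\hat x(t-uh),y_i)\le O_P(1)(\beta_{i-1}+\beta_i).$$

The two bounds in (5) imply $D(x+\Delta,y)\le2D(x,y)+h^{-2}|\Delta|^2$. Also,

$$f(Y^u)-f(x_i)=D(Y^u,y_i)-D(x_i,y_i)+\langle g_i,Y^u-x_i\rangle .$$

With (25), these give

$$D(Y^u,y_i)+|f(Y^u)-f(x_i)|\le O_P(1)(\beta_{i-1}+\beta_i)+o_P(1). \tag{27}$$

Strong convexity reads

$$f(Z^u)\ge f(Y^u)-D(Y^u,y_i)+\langle g_i,Z^u-Y^u\rangle+\tfrac\mu2|Z^u-y_i|^2 .$$

Average over $u$, and use (26), (27) and $|Y^u-y_i|=o_P(1)$. For each fixed $R$, uniformly in $|Z|\le R$,

$$\Psi(Z)\ge\psi+\langle G,Z-Y\rangle+\tfrac\mu2|Z-Y|^2-\text{small}. \tag{28}$$

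### B.4 The energy condition

Let $U=\psi+\frac12|\dot Y|^2$. By (26) and (27), on $[t_k,t_{k+1})$,

$$\psi=\frac1n\sum_uf(x_{k-u})+\text{small},\qquad U=\frac1n\sum_uE_{k-u}+\text{small}. \tag{29}$$

Shifting the window by one index costs $O_P(1)/n$, so (29) also holds at $t=T$, $k=N$. Define

$$J_k=\sum_{j<k}\Big(h\gamma_j|p_j|^2+\langle p_j,\xi_j\rangle-\tfrac{1+c}2|\xi_j|^2\Big).$$

Sum (6), and apply (24) with $v_j=h\gamma_jp_j+chg_j$. This gives

$$E_k+J_k\le E_j+J_j+o_P(1)\qquad\text{for all }j\le k. \tag{30}$$

Moreover, $J$ changes by $o_P(1)$ over $n$ steps.

The kinetic energy balance for $Y$ is

$$\psi(t)-\psi(s)-\int_s^t\langle G,\dot Y\rangle=U(t)-U(s)+\int_s^t\gamma|\dot Y|^2+\sum_{s<t_k\le t}\Big(\langle\dot Y(t_k-),\xi_k\rangle-\tfrac12|\xi_k|^2\Big).$$

On $[t_k,t_{k+1})$ and at $t_k-$, we have $|\dot Y-p_k|\le C\sum_{u=0}^n\beta_{k-u}+o_P(1)$. By (23), $h$ times the sum of the squares of these bounds is $o_P(1)$. So Cauchy–Schwarz and (24) allow us to replace $\dot Y$ by $p_k$ in the last two terms, with an error $o_P(1)$. Then (29) and (30) give

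$$\psi(t)-\psi(s)-\int_s^t\langle G,\dot Y\rangle\le\frac c2\sum_{s<t_k\le t}|\xi_k|^2+\text{small}. \tag{31}$$

They also give

$$E_k\le U(t)+\text{small}\quad(k=\lfloor t/h\rfloor),\qquad U(t_n)\le E_0+\text{small}. \tag{32}$$

Since $\langle g_k,y_k\rangle\ge0$, we have $\langle p_{k+1},y_k\rangle\le\langle p_k,y_k\rangle+o_P(1)$. For $k\le n$, $y_k=x_0+o_P(1)$. Together with (25) and (26), this gives

$$|Y(t)-x_{\lfloor t/h\rfloor}|+|Y(t_n)-x_0|=o_P(1),\qquad \langle\dot Y(t_n),Y(t_n)\rangle\le\langle p_0,x_0\rangle+\text{small}. \tag{33}$$

### B.5 Conclusion

Choose $R$ so that, for each $n$ and small $h$, $\max(|Y|+|\dot Y|)\le R$ with probability at least $1-\epsilon/2$. Next choose $\delta$ small in terms of $\epsilon,R,T,\gamma$.

Call an atom of $\mathcal F_{k+1}$, $n\le k<N$, *good* if three conditions hold up to time $t_{k+1}$: the bound by $R$ is satisfied, all $\eta_j^2\le\delta$, and the errors in (28), (29) and (31)–(33) are at most $\delta$. At the right endpoint we take left limits, and for $k=N-1$ we include the conditions at $T$.

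The parent of a good atom is good. By (28) and (31), the good atoms form a $\delta$-subsolution. Choose $n$ large and then $h_0$ small. With probability at least $1-\epsilon$, the run visits only good atoms.

Apply Proposition A.2 to this forest. On the remaining atoms, let $u_k$ be one further orthogonal direction, and extend $\Phi$ in that direction by $\frac\mu2|\cdot|^2$. If the atom on level $n$ is not good, start from $(0,0)$. The function $\Phi$ depends on the forest only, so it is nonrandom. Finally, (3) and (4) follow from Proposition A.2, (29), (32) and (33). □

## C PROOF OF COROLLARY 3.3

Apply Theorem 2.2 with a tolerance $\epsilon'\le1$, and condition on $\mathcal F_{n+1}$. Given the past, each impulse $\xi_k+\zeta_k$ is centred and finitely valued.

For $0<\vartheta<h$, generate the next atom and sign, with their correct conditional law, from the quantiles of $W(t_k+\vartheta)-W(t_k)$. By martingale representation, the impulse equals $\int_{t_k}^{t_k+\vartheta}\Sigma\,dW$ for some $\Sigma$. Set $\Sigma=0$ elsewhere. By the Itô isometry,

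$$\mathbb E\int_{t_k}^{t_k+\vartheta}|\Sigma|^2dt=(1+c)\,\mathbb E|\xi_k|^2+h^2 .$$

The martingale $\int\Sigma\,dW$ is bounded independently of $\vartheta$. It agrees with the sum of the impulses outside a set of times of measure at most $N\vartheta$. Since $\nabla\Phi$ is Lipschitz, Gronwall's lemma shows that the positions in (A-SDE) and (Imp-ODE) differ by $O(\vartheta)$.

Apply (8), let $\vartheta\to0$, and remove the conditioning:

$$\mathbb E\,\mathcal L_\Phi(t_n,X)\le\mathbb EV_\Phi(t_n,X(t_n),\dot X(t_n))+(1+c)\sum_k\omega(t_k)\mathbb E|\xi_k|^2+Ch .$$

By (4), the first term on the right is at most $V_f(0,x_0,p_0)+C\epsilon'$ for small $h$.

Next, $\bar x(t)-x_{\lfloor t/h\rfloor}=o_P(1)$. So (3) and convexity give

$$\mathcal L_f(t_n,\bar x)\le(1+\epsilon')\mathcal L_\Phi(t_n,X)+C\epsilon'$$

outside an event of probability at most $2\epsilon'$.

To bound the contribution of this event, drop the dissipation terms in (7), square, and use (1). This gives $\mathbb EE_{k+1}^2\le(1+Ch)\mathbb EE_k^2+Ch$. Hence $\mathbb EE_k^2$, $\mathbb E|x_k|^4$ and $\mathbb E\,\mathcal L_f(t_n,\bar x)^2$ are uniformly bounded. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt{\epsilon'}$. Taking $\epsilon'$ small completes the proof. □
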